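# The deterministic complexity of linear programming in fixed dimension on the CRCW PRAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that for every fixed $d\ge 2$, the time needed by a deterministic CRCW PRAM with $n$ processors to solve a linear program with $n$ real constraints in $d$ variables is
$$\Theta\left(\frac{(\log\log n)^2}{\log\log\log n}\right).$$
The previous bounds were $O((\log\log n)^d)$ and $\Omega(\log\log n)$. Our algorithm uses unit-cost real arithmetic, performs $O(n)$ work, and extends to LP-type problems whose violation test can be linearized. The lower bound allows an arbitrary instruction set and up to $n\,2^{(\log n)^{1/4}}$ processors. It requires that the number of shared memory cells be bounded by some function of $n$ and that the size of the coefficients be unrestricted.

**Keywords:** Computational geometry, linear programming, parallel algorithm, derandomization, $\varepsilon$-net, lower bound

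## 1 Introduction

A *linear program* asks for the minimum of a linear function over the intersection of $n$ halfspaces in $R^d$. We regard $d$ as a constant. The sequential complexity is then $\Theta(n)$ [Meg84], with or without randomization. We ask how fast the problem can be solved deterministically by $n$ processors.

Our model is the *CRCW PRAM*, in which synchronous processors read from and write to a shared memory concurrently. The algorithm runs on the *Common* variant, where simultaneous writers to a cell must agree. It uses unit-cost arithmetic and comparisons on real numbers, and the usual operations on integers of $O(\log n)$ bits. Its *work* is the total number of operations. The lower bound holds for the stronger *Priority* variant, where the writer with the smallest number succeeds.

With randomization, $n$ processors solve the problem in constant time with high probability, as shown by Alon and Megiddo [AlM94]. Deterministically, even the maximum of $n$ numbers requires $\Omega(\log\log n)$ time [Val75], [FMW87]. Ajtai and Megiddo [AjM96] gave a deterministic algorithm with running time $O((\log\log n)^d)$.

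Chazelle and Matoušek [CM96] derandomized Clarkson's sequential algorithm [Cla95] by means of $\varepsilon$-nets, and they showed that the nets can be computed in parallel. Goodrich [Goo96] and Goodrich and Ramos [GR97] accelerated the computation of nets and obtained $O((\log\log n)^d)$ time with linear work. See also [Dye95], [Sen96] and the overview in [HSS19]. To our knowledge, the gap between $\log\log n$ and $(\log\log n)^d$ has remained open for every $d\ge2$.

We close this gap, and neither bound turns out to be the right one. In every fixed dimension, $O((\log\log n)^2/\log\log\log n)$ time and $O(n)$ work suffice. This much time is necessary already in the plane, even with $n\,2^{(\log n)^{1/4}}$ processors. The lower bound places no restriction on what a processor computes locally. It assumes finitely many shared cells for each $n$, and its instances have very long rational coefficients, so it says nothing about inputs with short integer coefficients.

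The algorithm is a parallel counterpart of the one in [CM96]. That algorithm makes several recursive calls one after another, which is too slow here. We replace the recursion by a single loop that promotes constraints through a hierarchy of rapidly shrinking sets. One pass of the loop takes $O(\log\log n)$ time, and $O(\log\log n/\log\log\log n)$ passes are enough. For the lower bound, we encode the same number of successive maximum computations in a planar linear program, and we show that they cannot be overlapped.

Section 2 constructs the nets, Section 3 gives the algorithm, and Section 4 proves the lower bound. Section 5 treats specific problems. Logarithms are binary, $n$ is sufficiently large, and we write
$$L=\log\log n .$$
The constants in the $O()$ notation may depend on the dimension, and we do not try to optimize them.

## 2 Computing ε-nets in parallel

Exact counting is too slow for our purposes. We use the following results of Goldberg and Zwick instead.

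**Theorem 2.1** [GZ95] *The following can be done deterministically on a Common CRCW PRAM.*

*(a) Given nonnegative integers $a_1,\dots,a_g$ of $O(\log g)$ bits, compute in $O(1)$ time and $g^{O(1)}$ work integers $b_0=0,b_1,\dots,b_g$ with $b_i-b_{i-1}\ge a_i$ and $b_g\le(1+1/\log g)\sum a_i$.*

*(b) Given an array of length $m$ with some entries marked, copy the marked entries into an array of length at most twice their number, in $O(\log\log m)$ time and $O(m)$ work.*

Fix $k\ge2$. We work with arrays whose entries are vectors of $R^k$ or blanks. Repetitions are allowed, and lengths are padded to powers of two. A *halfspace* is a set $\{v;\ \langle v,x\rangle>0\}$, and a *wedge* is an intersection of two halfspaces, not necessarily distinct. The *density* of a set is the number of entries lying in it divided by the length of the array. A *$(1/r)$-net* for wedges (or for halfspaces) is a list of entries that meets every wedge (or halfspace) of density greater than $1/r$.

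Let $S$ be a list of $g$ vectors, to which we add the $k$ unit vectors. The hyperplanes orthogonal to these vectors cut $R^k$ into *faces*, which are relatively open pointed cones. For every $k-1$ linearly independent members of the list, take two opposite nonzero vectors orthogonal to them, given by determinants. We call these the *rays* of $S$.

The closure of each face is generated by rays. Thus every $x$ is a positive combination of at most $k$ rays from the closure of its face. Also, every face contains a sum of at most $k$ rays. By trying all such sums we can list all sign vectors $(\operatorname{sign}\langle v,x\rangle)_{v\in S}$, $x\in R^k$, in $O(1)$ time and $g^{O(1)}$ work. The same then holds for the subsets of $S$ cut out by wedges.

The next lemma is essentially due to Goodrich and Ramos [GR97], and it follows the scheme of alternate merging and reducing used in [CM96]. We include a proof because we need the dependence of the time on $r$.

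**Lemma 2.2** *For an array of length $m$ and $r\ge2$, a $(1/r)$-net for wedges of size $r^{O(1)}$ can be computed in $O(\log(2+\log m/\log r))$ time and $m\,r^{O(1)}$ work.*

**Proof:** We first reduce a block of sufficiently large length $g$ to a sample of length $g'=2^{\lceil(\log g)/2\rceil}$. Take a prime $q$ between $g^2$ and $2g^2$ and a random polynomial $f$ of degree less than $\nu$ modulo $q$, where $\nu$ is an even constant. Sample the positions $f(1),\dots,f(g')$, reduced modulo $g$.

These positions are $\nu$-wise independent. Each falls into a given wedge of density $\rho$ with probability at least $\rho-1/g$. By the $\nu$th moment inequality, the density $\rho'$ of the wedge in the sample is below $\rho-g^{-1/8}$ with probability $O(g^{-\nu/8})$. Wedges cut out only $g^{O(1)}$ subsets, so for a large enough $\nu$ some $f$ is good for all of them.

For all $f$ and all these subsets in parallel, Theorem 2.1(a) gives upper estimates $\hat\rho,\hat\rho'$ of $\rho,\rho'$, correct within a factor $1+1/\log g$. We take the first $f$ for which $\hat\rho'\ge\hat\rho/(1+1/\log g)-g^{-1/8}$ holds for every subset. A good $f$ passes this test, and any $f$ that passes satisfies
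$$\rho'\ \ge\ \frac{\rho}{(1+1/\log g)^2}-g^{-1/8}. \tag{1}$$
This takes $O(1)$ time and at most $g^{c}$ work, for a constant $c$. If we split an array into blocks of length $g$ and reduce each block, then (1) holds for the whole array by averaging.

Let $g_1$ be a power of two between $Cr^{8}$ and $2Cr^{8}$, with $C$ a large constant, and put $\log g_{i+1}=\lfloor(1+\frac1{4c})\log g_i\rfloor$. Let $m_i$ be the length of the array before step $i$. We stop if $m_i\le g_1$, and otherwise we reduce with block length $\min(g_i,m_i)$.

The logarithms of the block lengths first increase geometrically, then decrease geometrically, and always lie between $\log g_1$ and $\log m$. This gives the time bound. It also shows that $1/\log g$ and $g^{-1/8}$ sum over all steps to $O(1/\log g_1)$ and $O(g_1^{-1/8})$, respectively. By (1), a wedge of initial density $\rho>1/r$ has final density at least $\rho/2-1/(2r)>0$.

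While $g_i\le m_i$, the work in step $i$ is at most $m_ig_i^c$. From one step to the next, this quantity is multiplied by at most $2g_i^{-1/2}g_i^{1/4}\le1/2$. Afterwards the work is at most $m_i^c$, which also decreases geometrically. The total is $O(mg_1^c)$. □

With $t^{O(1)}$ operations per entry, Lemma 2.2 yields a $(1/t)$-net. We now obtain a much finer net with comparable work, still in $O(L)$ time. This is the source of the factor $\log\log\log n$ in our bound. Computing fine nets by repeated partitioning is an idea of Matoušek [Mat92], and the simple partition used below resembles the one of Fox, Pach and Suk [FPS16].

**Lemma 2.3** *There is a constant $c\ge1$ with the following property. Let $s=\lceil L^{1/3}\rceil$, and let $t\ge\log n$ be a power of two with $t^s\le n$. For an array of length $m\le n$, a $(1/t^s)$-net for halfspaces of size at most $t^{cs}$ can be computed in $O(L)$ time and $O(mt^c+t^{cs})$ work.*

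**Proof:** Split the array into blocks of length $g=\min(m,t^{c's})$, where the integer constant $c'$ is chosen below. We partition the nonblank entries of each block into *classes*. Each class is stored in its own segment of an array. Initially there is one class, and its segment is the block.

To *refine* a class stored in a segment of length $\mu$, compute a $(1/t)$-net $S$ for wedges by Lemma 2.2. The *type* of an entry $v$ is the vector of signs of $\langle v,y\rangle$, with $y$ ranging over the rays of $S$. We can list all possible types in $O(1)$ time. The list has length at most $t^{c_1}$, with an integer $c_1$ depending only on $k$. Each entry finds the first occurrence of its type in the list, using $t^{O(1)}$ processors. The entries of one type form a new class.

Fix $x\in R^k$, and write it as a positive combination of at most $k$ rays $y_1,y_2,\dots$ from the closure of its face. Call $v$ *undecided* if $\langle v,y_a\rangle>0>\langle v,y_b\rangle$ for some $a,b$. This depends only on the type of $v$. If $v$ is not undecided, its type determines the sign of $\langle v,x\rangle$. No member of $S$ is undecided, and the undecided vectors form a union of at most $k^2$ wedges. Hence
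$$\text{at most } k^2\mu/t \text{ entries of the class are undecided.} \tag{2}$$

Next we allocate segments to the new classes. Theorem 2.1(a) applies also to integers of $O(\log n)$ bits if we accept a factor 4 in the total. Indeed, given $j$ numbers with maximum $M>0$, round them up to multiples of $\lceil M/j\rceil$, which at most doubles their sum, and work with the quotients.

For each type, build a $t$-ary tree over the old segment; its depth is $O(s)$. A leaf requests one position if it holds an entry of this type, and none otherwise. An inner node computes approximate prefix sums of the requests of its children and requests the total. One more prefix computation, over the types, separates the new segments. A downward pass then gives each entry its position.

Thus, for some $\lambda=2^{O(s)}$, each new segment is at most $\lambda$ times longer than the number of its entries, and all new segments fit into $\lambda\mu$ positions. We make room for them by stretching the whole array by the factor $\lambda$. A refinement takes $O(s)$ time with $t^{O(1)}$ processors per position.

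We refine all classes $2s+2$ times. This takes $O(s^2)=O(L)$ time. The total stretch is $2^{O(s^2)}\le t$, so the work is $mt^{O(1)}$. Each block ends with at most $\sigma=t^{c_1(2s+2)}$ classes. Since $k^2\lambda/t\le t^{-1/2}$, repeated use of (2) shows that, for every $x$, the classes of a block on which the sign of $\langle\cdot,x\rangle$ is not constant contain at most $g/t^{s+1}$ entries in total.

Take the first entry of each class as its representative, using the trees again. Store the representatives of a block in an array of length $\sigma$, indexed by sequences of types. Put $r=t^s$. A halfspace containing more than $g/(2r)$ entries of a block contains a whole class, and hence a representative. If there is only one block, we are done.

Otherwise, a halfspace of density greater than $1/r$ contains a representative in more than a $1/(2r)$ fraction of the blocks. Its density in the array of all representatives thus exceeds $1/(2r\sigma)$. We return a $(1/(2r\sigma))$-net for that array, computed by Lemma 2.2. Its size is $t^{O(s)}$. The work is $(m/g)\,\sigma\,(2r\sigma)^{O(1)}$, which is at most $m$ when $c'$ is large enough. □

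## 3 Parallelizing Clarkson's algorithm

We use the framework of Sharir and Welzl [SW92]. An *LP-type problem* consists of a finite set $H$ of *constraints* and a function $w$ from the subsets of $H$ to a linearly ordered set. Two axioms are required for all $F\subseteq G\subseteq H$ and $h\in H$.

**Axiom 1.** (Monotonicity) $w(F)\le w(G)$.

**Axiom 2.** (Locality) If $w(F)=w(G)<w(G\cup\{h\})$, then $w(F)<w(F\cup\{h\})$.

A *basis* is a set all of whose proper subsets have smaller value. A *basis for* $G$ is a basis $B\subseteq G$ with $w(B)=w(G)$. The *combinatorial dimension* $D$ is the largest size of a basis. A constraint $h$ *violates* $B$ if $w(B\cup\{h\})>w(B)$. No member of $G$ violates a basis for $G$. Conversely, if no member of $G$ violates $B$, then $w(B\cup G)=w(B)$ by Axiom 2.

We assume that $D\ge1$ is a constant, and we make two computational assumptions.

**Computational assumption 1.** In $O(1)$ time we can decide whether a set of at most $D$ constraints is a basis, and whether a given constraint violates it.

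**Computational assumption 2.** (Linearization) For a constant $k$ there are vectors $\varphi(h),\psi(B)\in R^k$ such that $h$ violates the basis $B$ if and only if $\langle\varphi(h),\psi(B)\rangle>0$. The sign of a fixed polynomial in the coordinates of $O(1)$ such vectors can be found in $O(1)$ time.

Section 2 accesses its vectors only through such signs. We identify $h$ with $\varphi(h)$, so that the violators of a basis form a halfspace.

The algorithm keeps arrays $H_0,\dots,H_\ell$ of constraints, with fixed lengths $n=n_0>n_1>\dots>n_\ell$. We may assume that $n$ is a power of two. Put $p_i=n/n_i$ and $n_{i+1}=n_i/a_i$. Let $c,s$ be as in Lemma 2.3, and let $\alpha>0$ be a small constant. The ratios $a_i$ are as follows.

- If $p_i<(\log n)^{4c}$, level $i$ is *low*, and $a_i=2^{i+1}$.
- Otherwise level $i$ is *high*. We let $t_i$ be the largest power of two not exceeding $\min(p_i^{1/(2c)},n^{\alpha/s})$, and $a_i=t_i^{s-1}$. Note that $t_i\ge\log n$.

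We let $\ell$ be the first index with $n_\ell\le n^\alpha$.

At the low levels $p_i=2^{i(i+1)/2}$, so there are $O(\sqrt L)$ of them. At a high level, either $\log p_{i+1}\ge\frac{s-1}{4c}\log p_i$ or $a_i\ge n^{\alpha/2}$. Therefore
$$\ell=O(L/\log L).$$

The algorithm runs for $Z$ rounds, where $Z$ is the smallest power of two with $Z\ge8D\ell$. Examining all constraints in every round would take more than linear work. We therefore divide the rounds, separately for each level $i$, into $b_i=\min(Z,2^ib)$ consecutive *$i$-batches* of equal length. Here $b$ is the smallest power of two with $b\ge8D$. Every $i$-batch is a union of $(i+1)$-batches.

Let $e$ be a constant power of two bounding the size of the net in Lemma 2.2 for $r=2D$. Put $r_i=2eb_ia_i$. At a high level we have $2eb_i\le t_i$, and so $r_i\le t_i^s$.

**Procedure** `ParLp`$(H)$

**Step 1.** Set $H_0:=H$, and fill $H_1,\dots,H_\ell$ with blanks. For $z=1,\dots,Z$, perform Steps 2–4.

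**Step 2.** For all $i<\ell$ such that an $i$-batch begins with round $z$, compute in parallel a $(1/r_i)$-net $S_i$ of $H_i$ for halfspaces. Use Lemma 2.2 at the low levels and Lemma 2.3 at the high ones.

**Step 3.** Find a basis $B_z$ for $S_0\cup\dots\cup S_{\ell-1}\cup H_\ell$ by testing all subsets of size at most $D$ in parallel.

**Step 4.** For all $i<\ell$ such that an $i$-batch ends with round $z$, do the following in parallel. Select at most $e$ bases of this batch whose vectors $\psi(B)$ form a $(1/(2D))$-net for the vectors of all its bases. Mark the entries of $H_i$ that violate a selected basis, and compact them by Theorem 2.1(b). When this has been done at all these levels, copy the result into the next $n_{i+1}/b_i$ unused positions of $H_{i+1}$.

**Step 5.** Return a basis for $B_1\cup\dots\cup B_Z$, found as in Step 3.

We first check that the arrays do not overflow. The array $H_i$ changes only at the end of an $(i-1)$-batch, so it is constant during each $i$-batch. No basis of that batch is violated by a member of $S_i$. Hence each is violated by at most $n_i/r_i$ entries of $H_i$. After compaction, the marked entries occupy at most $2en_i/r_i=n_{i+1}/b_i$ positions.

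Next we prove correctness. Let $B^*$ be a basis for $H$. If some $B_z$ is violated by no member of $B^*$, then $w(B_z)=w(B_z\cup B^*)=w(H)$, and Step 5 returns a basis for $H$. Suppose there is no such $z$. Then some $h\in B^*$ violates $B_z$ in at least $Z/D$ rounds.

Define the *level* of $h$ in a round as the largest $i$ with $h\in H_i$ at the start of that round. At level $\ell$, the constraint $h$ takes part in Step 3 and cannot violate the resulting basis. For $i<\ell$, the rounds in which $h$ has level $i$ form a sequence of complete $i$-batches. If $h$ violates more than a $1/(2D)$ fraction of the bases of such a batch, then it violates a selected basis and enters $H_{i+1}$. This can happen only in the last batch of the sequence. The number of rounds in which $h$ violates $B_z$ is therefore at most
$$\frac Z{2D}+\sum_{i<\ell}\frac Z{b_i}\ \le\ \frac Z{2D}+\ell+\frac{2Z}b\ \le\ \frac{7Z}{8D},$$
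a contradiction.

It remains to estimate the cost. Each round takes $O(L)$ time, so the total time is $O(ZL)=O(L^2/\log L)$. The work splits into three parts.

- The set in Step 3 has $O(\ell n^{c\alpha})$ elements. For $\alpha$ small enough, Step 3 and the selection of bases in Step 4 need $O(\sqrt n)$ work per round. The same bound covers Step 5.
- At a low level $r_i=O(4^i)$. The work over all its batches is $b_in_ir_i^{O(1)}=n\,2^{O(i+1)-i(i+1)/2}$, and these quantities sum to $O(n)$.
- At a high level, one batch needs $O(n_it_i^c+n^{c\alpha})=O(n/\log n)$ work. There are $O(L^2)$ such batches altogether.

The lengths of the arrays and the schedule of the batches depend only on $n$, so the processors can be assigned in advance. This proves the following.

**Theorem 3.1** *Let $(H,w)$ be an LP-type problem with $n$ constraints and constant combinatorial dimension, satisfying Computational assumptions 1 and 2. A basis for $H$ can be found deterministically on a Common CRCW PRAM in $O((\log\log n)^2/\log\log\log n)$ time and $O(n)$ work.* □

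## 4 A matching lower bound

In this section we consider a deterministic Priority PRAM with finitely many shared cells. Their number and the program may depend arbitrarily on $n$, and a cell may hold arbitrary data. Initially, each constraint is stored in its own cell. A step consists of two *moves*: in the first every processor reads a cell, and in the second it may write to a cell. Local computation is unrestricted. At the end, a designated cell must contain the optimal value.

Put $N=\log n$, so that $L=\log N$. By adding idle processors, we may assume that there are exactly $P=\lceil n2^{N^{1/4}}\rceil$ of them. We use the parameters
$$\tau=\lfloor L/20\rfloor,\qquad m=\lfloor L/(5\log L)\rfloor,\qquad R=2^{\lceil N^{0.8}\rceil},\qquad K=R^2 .$$
We will show that $(m-1)\tau$ moves are not enough.

**The instances.** A *key* is a vector $\kappa\in\{1,\dots,K\}^{2m}$. It is *legal* if $\kappa_{2i}\le R$ and $\kappa_{2i}\equiv\kappa_{2i-1}\pmod R$ for every $i$. There are $K^m\le n/2$ legal keys. A key $\kappa'$ *beats* a key $\kappa\ne\kappa'$ if the first coordinate $c$ in which they differ is even, or if $c$ is odd and $\kappa'_c>\kappa_c$.

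Let $E$ be the set of the numbers $32^{-3^j}$, $j\ge0$. A subset of $2mK$ elements of $E$ defines numbers $\lambda_c(j)$ as follows. Its $K$ largest elements are $\lambda_1(1)<\dots<\lambda_1(K)$, the next $K$ are $\lambda_2(1)<\dots<\lambda_2(K)$, and so on. We choose the subset in Lemma 4.2. For a key $\kappa$, put
$$t=\sum_{c\text{ odd}}\lambda_c(\kappa_c),\qquad u=\sum_{c\text{ even}}\lambda_c(\kappa_c),\qquad X(\kappa)=u+\frac{t^2}2,\qquad Y(\kappa)=t+\frac{u^2}2 ,$$
and define two halfplanes
$$A(\kappa):\ \ y-Y(\kappa)\ge u\,(x-X(\kappa)),\qquad\qquad B(\kappa):\ \ x-X(\kappa)\ge t\,(y-Y(\kappa)).$$

Our linear programs minimize $y$. They contain $B(\kappa)$ for all legal keys $\kappa$, in a fixed order. The remaining constraints, at least $n/2$ in number, have the form $A(\kappa)$. We call them *$A$-constraints*, and an adversary chooses their keys.

**Lemma 4.1** *If some $A$-constraint has a legal key $\kappa'$ that equals or beats the key of every other $A$-constraint, then the optimal value is $Y(\kappa')$.*

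**Proof:** Let $t',u'$ belong to $\kappa'$. Together, $A(\kappa')$ and $B(\kappa')$ imply $y-Y(\kappa')\ge u't'(y-Y(\kappa'))$. Since $0<u't'<1$, this gives $y\ge Y(\kappa')$.

It remains to show that the point $(X(\kappa'),Y(\kappa'))$ is feasible. Its slacks in $A(\kappa)$ and $B(\kappa)$ are, respectively,
$$(t'-t)\Big(1-\frac{u(t+t')}2\Big)+\frac{(u'-u)^2}2\qquad\text{and}\qquad(u'-u)\Big(1-\frac{t(u+u')}2\Big)+\frac{(t'-t)^2}2 .$$
The two factors in large parentheses lie in $(0,1)$. Let $\kappa\ne\kappa'$ first differ in coordinate $c$, and let $\varepsilon\le1/32$ be the larger of $\lambda_c(\kappa_c)$ and $\lambda_c(\kappa_c')$. The elements of $E$ below $\varepsilon$ sum to at most $2\varepsilon^3<\varepsilon^2/8$.

If $c$ is even, then $|u'-u|\ge\varepsilon/2$ and $|t'-t|\le2\varepsilon^3$, so $A(\kappa)$ is satisfied. If $c$ is odd and $\kappa'_c>\kappa_c$, then $t'>t$, and again $A(\kappa)$ is satisfied. Finally, if $\kappa$ is legal, then $c$ is odd. Thus $|t'-t|\ge\varepsilon/2$ and $|u'-u|\le2\varepsilon^3$, so $B(\kappa)$ is satisfied. □

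Informally, the machine has to find the largest first coordinate. Its residue modulo $R$ tells which second coordinate matters. Among the constraints with these two coordinates, the machine has to find the largest third coordinate, and so on. It could work ahead by sorting the constraints by their second coordinates, but it has too few processors to sort finely enough.

**Reduction to order types.** The initial *view* of a processor is its number, and that of a cell is its address. After reading, the view of a processor is the pair formed by its previous view and the view of the cell read. A cell that is written to takes over the view of the successful writer. A constraint *occurs* in a view if the initial view of its input cell appears there.

By induction, the state of a processor and the contents of a cell are determined by the view together with the coefficients of the constraints occurring in it. So for each view of a processor, the address it reads next and the address it writes to (if any) are functions of these coefficients. We extend these functions arbitrarily to arguments that never arise. Within $m\tau$ moves there are finitely many views, and each function has a finite range.

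The *order type* of a list of keys records, for every coordinate and every two keys, whether the first is smaller than, equal to, or larger than the second in that coordinate. The following use of Ramsey's theorem is in the spirit of [MW87], [FMW87].

**Lemma 4.2** *The numbers $\lambda_c(j)$ can be chosen so that, for every view, both addresses depend only on the order type of the keys of the constraints occurring in it.*

**Proof:** Color each $2mK$-element subset of $E$ by the table of both addresses, for all views and all assignments of keys to the constraints occurring in them. There are finitely many colors. By Ramsey's theorem, all $2mK$-element subsets of some infinite $E'\subseteq E$ give the same table. We use any one of these subsets.

Consider two assignments with the same order type. Represent the distinct values in each coordinate by elements of $E'$, in the required order, leaving at least $2K$ unused elements of $E'$ above the largest one and between any two of them. For either assignment, these elements extend to a $2mK$-element subset of $E'$ in which they have exactly the ranks that the assignment prescribes. The two assignments then describe the same halfplanes, so they give the same addresses. Hence their entries in the common table agree. □

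**The adversary.** A *position in stage $i$*, where $1\le i\le m$, consists of a set $F$ of *free* $A$-constraints, keys for all the other, *fixed*, constraints, and a box $I=I_1\times\dots\times I_{2m}$ of nonempty integer intervals. Its *inputs* are obtained by giving the free constraints arbitrary keys in $I$, independently of each other. We require the following.

(i) For even $c$ we have $I_c\subseteq\{1,\dots,R\}$. The intervals $I_1,\dots,I_{2i-2}$ are single points, which form the beginning of a legal key. The remaining coordinates and intervals are called *active*.

(ii) Every key in $I$ beats the key of every fixed $A$-constraint.

A position is *settled* after a given move if at that time every processor and every cell has the same view on all its inputs, and at most one free constraint occurs in each of these views.

A position is *clean* before a given move if the following holds for every view that a processor can have at that time: if a free constraint occurs in the view, then the key of each fixed constraint occurring in it has all its active coordinates outside the corresponding intervals. By Lemma 4.2, the address used in the move is then determined by the view and the order type of its *free* constraints.

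Put $g_0=2^{\lceil N^{1/2}\rceil}$ and $g_{j+1}=g_j^8$. Since $2^\tau\le N^{1/20}$ and $m\tau\le L^2$, we have
$$\log g_\tau\le2N^{0.65},\qquad 2m\,4^{m\tau}\le g_0,\qquad(2^\tau)^{2m2^\tau}\le g_0. \tag{3}$$

In the next two lemmas we start from a position in stage $i<m$ that is settled after move $(i-1)\tau$. We assume that its active intervals have at least $R^{1/2}$ elements, and that $p=P/|F|$ satisfies $p^{3\tau}\le g_0/2$. During the next $\tau$ moves, a view contains at most $2^{m\tau}$ constraints, of which at most $2^\tau$ are free. By (3), its free constraints have at most $g_0$ order types.

The first lemma prevents the machine from locating the free keys among the fixed ones. It handles concurrent writes by fixing a few inputs, as in Chaudhuri's lower bound for approximate compaction [Cha96].

**Lemma 4.3** *By fixing at most half of the free constraints and shortening the active intervals by a factor of at most $g_\tau$, we can obtain a position in stage $i$ that is clean before each of the next $\tau$ moves. Its inputs are inputs of the original position.*

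**Proof:** We treat the moves one at a time, and $F$ denotes the current free set. After $j$ moves, with $g=g_j$, we maintain the following invariant.

> Every processor and every cell has at most $g$ possible views. It also has a *support* of at most $g$ free constraints, which includes all free constraints occurring in these views, and whose order type determines the view.

This holds for $j=0$ because the position is settled. We always have $P\le2p|F|\le g|F|$.

Whenever we fix a constraint, its key will lie in the old box and below the new interval in every active coordinate. This preserves (ii), and it preserves cleanness before the moves already treated. It also preserves the invariant, after deleting the newly fixed constraints from the supports.

*Cleaning.* Consider the triples $(a,a',c)$ in which $a$ is free, $a'$ is fixed, both occur in one possible view of a processor, and $c$ is an active coordinate. By (3), there are at most $Pg\cdot4^{m\tau}\cdot2m\le g^3|F|$ such triples.

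Cut each active interval into parts of equal length numbered $0,1,\dots,g^4$ in increasing order, discarding a remainder at the top. For some $\nu\ge1$, at most $|F|/g$ triples have the $c$th coordinate of the key of $a'$ in part $\nu$ of $I_c$. Fix the constraints $a$ of these triples at the lowest corner of $I$. Do the same with the constraints lying in the supports of more than $g^3$ processors; there are at most $Pg/g^3\le|F|/g$ of those. Replace each active interval by its part $\nu$.

The position is now clean before the coming move. Each processor has at most $g^2$ possible pairs of a view and an address, and the order type of its support determines which pair arises.

*A reading move.* A processor has at most $g^3$ possible new views. As its new support, take the union of its old support and the supports of the at most $g^2$ cells it may read. The invariant holds with $g^8$ in place of $g$.

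*A writing move.* A *potential writer* of a cell is a processor that writes to it on some input of the current position. Call a cell *crowded* if it has at least $2g^6$ potential writers. For each crowded cell, take the $2g^6$ potential writers of highest priority, and form a vertex for each pair of such a writer and this cell. Join two vertices if the supports of their processors intersect. The maximum degree is at most $g\cdot g^3\cdot g^2=g^6$.

Haxell's theorem [Hax01] states that if the vertices of a graph of maximum degree at most $\Delta$ are partitioned into sets of size at least $2\Delta$, then some independent set contains a vertex from each of them. We can thus choose one of these writers for every crowded cell so that the chosen supports are pairwise disjoint.

For each chosen writer, some order type of its support makes it write to its cell. Realize this order type using the lowest $g$ values of each active interval, and fix the support accordingly. Then delete these $g$ values from each active interval. There are at most $Pg^2/(2g^6)$ crowded cells, so at most $|F|/g$ constraints are fixed.

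Now the new view of any cell is determined by its old view and by the views and addresses of at most $2g^6$ specified processors. The cell therefore has at most $(2g^6+1)g\le g^8$ possible views, and a support of at most this size. This restores the invariant.

Each move fixes at most a $3/g_0$ fraction of the free constraints, so at least half of them survive all $\tau$ moves. The move treated with parameter $g_j$ shortens the intervals by a factor of at most $g_j^5$, and $\prod_{j<\tau}g_j^5\le g_\tau$. By (3), the intervals are long enough for all these operations. □

The second lemma finds many free constraints that have never met. It uses a coloring argument familiar from lower bounds for parallel sorting; see [AAV86].

**Lemma 4.4** *From the position given by Lemma 4.3 we can obtain a position in stage $i+1$ that is settled after move $i\tau$. It has at least $P/p^{3\tau}$ free constraints, and its active intervals are shorter by a further factor of at most $g_0$.*

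**Proof:** At least $P/(2p)$ constraints are free. We go through the same $\tau$ moves again, maintaining an ordered partition of the free constraints into classes, each of which is either *loose* or *tied*. An input of the position *conforms* if

- all free keys agree in coordinate $2i-1$;
- the members of a tied class have equal keys;
- in every coordinate $c\ge2i$, the keys of an earlier class are smaller than those of a later class.

The invariant is that all conforming inputs give the same current views, and that none of these views contains two members of one loose class. We begin with a single loose class, for which the invariant holds because the original position was settled.

Before each move, the free constraints in any current view have the same order type on all conforming inputs. By cleanness, all conforming inputs give the same addresses, and hence the same new views. A writing move only copies views, so it preserves the invariant.

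After a reading move, join two free constraints if they occur together in the view of a processor. The degrees in this graph sum to at most $4^\tau P$. Put $q=4\tau4^\tau p$. In each loose class, let the members of degree greater than $q$ form a new tied class. Color the other members properly with at most $q+1$ colors, and let the color classes be new loose classes. The new classes take the place of the old one, in any order. Every input that conforms now also conformed before, so the invariant is restored.

In all $\tau$ moves, at most $\tau4^\tau P/q=P/(4p)$ constraints become tied. Since $p\ge2^{N^{1/4}}$, there are at most $(q+2)^\tau\le p^{2\tau}$ classes at the end. Some loose class $F^*$ therefore has at least $P/(4p^{2\tau+1})\ge P/p^{3\tau}$ members.

Cut each interval $I_c$ with $c\ge2i$ into equal parts, one for each class in order, discarding a remainder. Let $r$ be the smallest value in the part of $I_{2i}$ that belongs to $F^*$. An active interval with odd index starts out $R$ times longer than one with even index, and our operations preserve the inequality $|I_{2i-1}|\ge R\,|I_{2i}|$. Thus there is a $j\in I_{2i-1}$ with $j\equiv r\pmod R$.

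Fix each free constraint outside $F^*$, giving it the value $j$ in coordinate $2i-1$ and the smallest value of its part in every later coordinate. The new free set is $F^*$. The new box has $I_{2i-1}=\{j\}$, $I_{2i}=\{r\}$, and the parts belonging to $F^*$ in the later coordinates.

All inputs of this position conform, so it is settled. Condition (i) holds by the choice of $j$. A key in the new box first differs from a newly fixed key in the even coordinate $2i$, so (ii) holds as well. The active intervals have been shortened by a factor of at most $2p^{2\tau}\le g_0$. □

**Theorem 4.5** *A deterministic Priority CRCW PRAM with at most $n\,2^{(\log n)^{1/4}}$ processors and finitely many shared cells for each $n$ needs $\Omega((\log\log n)^2/\log\log\log n)$ steps to find the optimal value of a linear program with two variables and $n$ constraints. This holds for any instruction set, and for feasible, bounded programs with rational coefficients of unrestricted size.*

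**Proof:** Begin in stage 1 with all $A$-constraints free. Take $I_c=\{1,\dots,K\}$ for odd $c$ and $I_c=\{1,\dots,R\}$ for even $c$. This position is settled before the first move. Apply Lemmas 4.3 and 4.4 for $i=1,\dots,m-1$.

We check their assumptions. Initially $\log p\le N^{1/4}+2$. Each stage multiplies $\log p$ by at most $3\tau$, and $(3\tau)^m\le L^m\le N^{1/5}$. Hence $p^{3\tau}\le2^{2N^{0.45}}\le g_0/2$ throughout. By (3), the active intervals shrink altogether by a factor of at most $(g_\tau g_0)^m\le2^{N^{0.7}}\le R^{1/2}$.

We arrive at a position in stage $m$ that is settled after move $(m-1)\tau$. It has at least two free constraints, and $|I_{2m-1}|\ge R^{3/2}$. Its box thus contains two legal keys $\kappa,\kappa'$ that differ only in that $\kappa_{2m-1}<\kappa'_{2m-1}$.

Some free constraint $a$ does not occur in the view of the output cell. Give all free constraints the key $\kappa$. By (ii) and Lemma 4.1, the optimal value is $Y(\kappa)$. Now change the key of $a$ to $\kappa'$. The optimal value becomes $Y(\kappa')>Y(\kappa)$, while the contents of the output cell remain the same. So the machine needs more than $(m-1)\tau=\Omega(L^2/\log L)$ moves. □

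## 5 Applications

**Linear programming.** We confine the variables to a box $|x_j|\le M$, where $M$ is a sufficiently large number treated symbolically. For a set $G$ of constraints, let $w(G)$ be the lexicographically smallest optimal point in the box. Points are ordered first by objective value and then lexicographically. If $G$ is infeasible, put $w(G)=\infty$. This is an LP-type problem of combinatorial dimension at most $d+1$; see [SW92], [CM96]. A feasible program is unbounded exactly when its optimal value depends on $M$.

For the constraint $\langle a,x\rangle\le\beta$ we take $\varphi=(a,-\beta)$. For a feasible basis we take $\psi(B)=(w(B),1)$, and for an infeasible one $\psi(B)=0$. The coordinates of $\psi(B)$ are affine functions of $M$ that can be computed in constant time. Both computational assumptions therefore hold. The lower bound extends to $d>2$ by adding variables that occur neither in the objective nor in the constraints. Theorems 3.1 and 4.5 now give our main result.

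**Theorem 5.1** *For every fixed $d\ge2$, a linear program with $n$ real constraints in $R^d$ can be solved deterministically in $O((\log\log n)^2/\log\log\log n)$ time and $O(n)$ work on a Common CRCW PRAM with real arithmetic. This time is optimal, up to a constant factor, among deterministic Priority CRCW PRAMs with at most $n\,2^{(\log n)^{1/4}}$ processors and finitely many shared cells for each $n$.* □

**Smallest enclosing ball.** Here the constraints are points of $R^d$, and $w(G)$ is the radius of the smallest ball containing $G$, with $w(\emptyset)=-\infty$. This is an LP-type problem of combinatorial dimension at most $d+1$ [SW92]. The center $z$ and the squared radius $\rho$ of the ball of a nonempty basis are found by solving a linear system of constant size.

A point $x$ violates this basis when $|x|^2-2\langle x,z\rangle+|z|^2-\rho>0$. We can thus take $\varphi(x)=(|x|^2,x,1)$ and $\psi(B)=(1,-2z,|z|^2-\rho)$. For the empty basis we take $\psi=(0,0,1)$.

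**Theorem 5.2** *For fixed $d$, the center and squared radius of the smallest ball enclosing $n$ points in $R^d$ can be found deterministically in $O((\log\log n)^2/\log\log\log n)$ time and $O(n)$ work on a Common CRCW PRAM with real arithmetic.* □

We do not know whether Theorem 5.2 is optimal. It would also be interesting to decide whether linear programs with integer coefficients of $O(\log n)$ bits can be solved faster, since the Ramsey argument in Lemma 4.2 does not apply to them.
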